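# No Learning Rate Schedule Protects a ReLU Network from Distribution Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a learning rate schedule can keep the dynamic regret of SGD small while the data distribution drifts. For convex losses it can. We prove that for ReLU networks it cannot. For every depth, every width and almost every initialization, a *finite* total shift forces *linear* regret on every schedule, however adaptive or aggressive. A linear model has bounded regret on the same stream. Two further results treat stable schedules, a class that includes every schedule bounded by the inverse curvature. With one hidden layer, arbitrarily slow drift with sinusoidal labels forces constant regret per step after polynomial time. For Gaussian linear regression with factorized weights, a target moving at speeds $\gamma_t$ can be tracked if and only if $\sum_t\gamma_t^2<\infty$. In one dimension, rare unstable spikes in the learning rate remove this last obstruction.

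## 1 Introduction

How long can a neural network keep learning from a stream of data? A deployed online model is updated indefinitely while its data change, and the usual way to keep it responsive is to adjust its learning rate. One hopes that a good schedule is enough, at least when the change is slow.

Fahrbach, Javanmard, Mirrokni and Worah (2023) study this question through dynamic regret. They derive schedules for linear regression and convex losses, and find that more shift calls for larger steps. Neural networks motivate their work, but their non-convex guarantee concerns the gradient norm, which is also small for a network that has stopped learning. It leaves open whether some schedule keeps the *loss* of a network near the optimum. We answer this in their model of adaptive schedules and adaptive nature, for three increasingly general classes of networks.

**Factorized linear regression.** We take their Gaussian regression data and write each coefficient as a product of two weights. Suppose the target moves along a circle at nonincreasing speeds $\gamma_t$. If $\sum_t\gamma_t^2=\infty$, every stable schedule has linear regret. If the sum is finite, some stable schedule has vanishing regret per step (Theorem 3.1). In one dimension, rare unstable steps recover the convex rate (Proposition 3.3).

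**Two-layer ReLU networks.** For every width, initialization, stable schedule and drift speed $\gamma$, nature can force regret at least $(T-T_0)/128$ at every time $T$, where $T_0=O(\gamma^{-3}\log(1/\gamma))$ (Theorem 4.1). A learner that keeps up with a slow sinusoid in the labels switches off all of its hidden units.

**Deep ReLU networks.** Our main result, Theorem 5.1, covers every depth and places no restriction on the step sizes. For almost every initialization there is a finite budget $V$, independent of the schedule, such that total shift $V$ forces average regret at least $1/32$. If the learning rates are not summable, the shift can also be arbitrarily slow, and an entire layer is switched off for good.

Section 2 fixes the model. Sections 3, 4 and 5 treat the three settings in turn. All proofs are in the appendix.

### 1.1 Related work

For convex losses, tuned gradient descent has sublinear dynamic regret when the total shift is sublinear (Zinkevich, 2003; Besbes et al., 2015). Strongly convex problems drifting at speed $\gamma$ can be tracked with error $O(\gamma^{2/3})$ (Cutler et al., 2023). Chen et al. (2021) prove regret bounds for wide networks whose weights are projected to stay near the initialization.

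**Connections to loss of plasticity.** Networks trained on long task sequences are observed to lose their ability to learn, often while accumulating dead units (Dohare et al., 2024; Lyle et al., 2024). Proposed remedies include perturbing the weights (Ash and Adams, 2020) and re-warming the effective learning rate (Lyle et al., 2025). Liu and Mou (2026) argue that gradual change largely avoids the problem, and prove that gradient descent can follow a slowly moving strongly convex basin.

Joudaki et al. (2026) show that frozen or cloned units form invariant sets, and Wang et al. (2026) construct checkpoints that SGD never leaves. These results describe traps once they have been entered. Chen et al. (2023) and Dufort-Labbé et al. (2025) explain how gradient noise can attract the weights to such sets. Zhao et al. (2026) show that SGD can fail to separate two ReLU units aligned by pretraining with weight decay. We prove that drift defeats *every* schedule from a generic initialization. We know of no earlier result of this kind.

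**Ideas that we borrow.** Gradient flow conserves the imbalance between adjacent layers (Du et al., 2018). Its decay under finite steps, identity (3) below, is known from the study of diagonal networks (Even et al., 2023; see also Sanyal et al., 2026). Steering SGD through its data is the subject of machine teaching and of poisoning attacks (Liu et al., 2021; Shumailov et al., 2021). Model extraction uses jumps of the *input* gradient across ReLU boundaries (Rolnick and Kording, 2020; Carlini et al., 2020), whereas we use jumps of the *parameter* gradient. We also adapt the perceptron argument of Novikoff (1962) and the sign-symmetry argument of Wendel (1962).

### 1.2 Overview of techniques

In the first two settings, each SGD step multiplies a pair of quantities by $1+s$ and $1-s$. Following a target out and back cancels the first-order effects, but the factors $1-s^2$ accumulate. In factorized regression this makes each sign change harder than the last. In a ReLU network it drives the activations at the current input to zero, so a slowly moving input pushes every unit off.

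For deep networks we use a different mechanism. An update depends on the learning rate only through its product with the residual, and nature chooses the residual. Nature can therefore move the weights along any combination of gradients, unless the learner stops learning. Gradients on the two sides of a first-layer unit's boundary combine into a vector that rotates this unit and changes nothing else. Nature uses these vectors to switch off the first layer one unit at a time.

## 2 Problem formulation: Dynamic regret

At step $t\ge1$ the learner holds weights $\theta_t$ and receives $B$ independent examples $(x_{t,k},y_{t,k})\in\mathbb R^d\times\mathbb R$ from a distribution $P_t$. It takes an unprojected SGD step on the squared loss:

$$\theta_{t+1}=\theta_t+\frac{\eta_t}{B}\sum_{k=1}^B\big(y_{t,k}-f_{\theta_t}(x_{t,k})\big)\nabla f_{\theta_t}(x_{t,k}).\tag{1}$$

The symbol $\nabla$ always refers to $\theta$. With $\bar\ell_t(\theta)=\frac12\mathbb E_{P_t}(y-f_\theta(x))^2$, the regret is

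$$\mathrm{Reg}(T)=\sum_{t=1}^T\mathrm{reg}_t,\qquad \mathrm{reg}_t=\bar\ell_t(\theta_t)-\inf_\theta\bar\ell_t(\theta).$$

Let $\mathcal F_t$ be the history before step $t$. As in Fahrbach et al. (2023), a *schedule* is any rule that gives $\eta_t\in[0,\infty)$ as a function of $\mathcal F_t$. Nature knows the rule, the initialization and the history.

**Definition 2.1 (Distribution shift).** The shift at step $t$ is the Wasserstein distance $\Delta_t=W_1(P_t,P_{t+1})$.

For bounded data and a bounded set $\Theta$ of weights, $\sup_{\theta\in\Theta}|\bar\ell_t(\theta)-\bar\ell_{t+1}(\theta)|=O(\Delta_t)$. Small shift in our sense thus implies small variation of the loss.

A ReLU unit is *active* at $x$ if its preactivation is positive. We take the derivative of the ReLU at zero to be zero.

**Definition 2.2 (Dead network).** A network is *dead on* $K\subset\mathbb R^d$ if some hidden layer has no active unit at any point of $K$.

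Such a network is constant on $K$. Inputs from $K$ give no gradient to that layer or to the layers below it. The network therefore stays dead while it is trained on $K$, whatever the labels and learning rates.

In Sections 3 and 4, update (1) acts on pairs of weights by

$$(a,u)\mapsto(a+su,\;u+sa)\tag{2}$$

for a scalar $s$, which we call the *relative step*. In the coordinates $p=(u+a)/2$ and $q=(u-a)/2$, we have $au=p^2-q^2$ and

$$p\mapsto(1+s)p,\qquad q\mapsto(1-s)q,\qquad pq\mapsto(1-s^2)pq.\tag{3}$$

**Definition 2.3 (Stable schedule).** A schedule is *stable* if at every step each relative step satisfies $\mathbb E[s^4\mid\mathcal F_t]\le\mathbb E[s^2\mid\mathcal F_t]$.

For deterministic data this says $|s|\le1$. It follows from the usual condition $\eta_t\le1/\lambda_t$, where $\lambda_t$ is the top eigenvalue of the batch Hessian. Indeed, that Hessian is a positive semidefinite matrix plus a symmetric matrix whose eigenvalues include $\pm s/\eta_t$. Section 5 does not assume stability.

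## 3 Factorized linear regression

Let $x\sim\mathcal N(0,I_d)$ and $y=\langle\beta_t^*,x\rangle+\varepsilon$, with independent noise $\varepsilon\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. A target path is *admissible* if $\|\beta_t^*\|\le1$ and $\|\beta_{t+1}^*-\beta_t^*\|\le\gamma_t$. This implies $\Delta_t\le\gamma_t$.

The model is $f_\theta(x)=\langle\beta,x\rangle$ with $\beta_i=a_iu_i$, so $\mathrm{reg}_t=\frac12\|\beta_t-\beta_t^*\|^2$. Let $g_t$ be the batch gradient with respect to $\beta$. Coordinate $i$ follows (2) with $s=-\eta_tg_{t,i}$.

Given $\mathcal F_t$, the variable $g_{t,i}$ is a quadratic polynomial in Gaussians. Its fourth moment is therefore at most $81$ times its squared second moment (Janson, 1997, Theorem 5.10). Its second moment is at most $3\|\beta_t-\beta_t^*\|^2+\sigma^2$. Hence a schedule is stable whenever

$$\eta_t^2\big(3\|\beta_t-\beta_t^*\|^2+\sigma^2\big)\le1/81.\tag{4}$$

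**Theorem 3.1.** *Let $1\ge\gamma_1\ge\gamma_2\ge\dots>0$.*

*(i) Suppose $\sum_t\gamma_t^2=\infty$, and let the first coordinate of $\beta_t^*$ be $\sin(\gamma_1+\dots+\gamma_{t-1})$. For every initialization and every stable schedule, almost surely*

$$\limsup_{T\to\infty}\frac{\mathrm{Reg}(T)}{T}\ge\frac1{256}.$$

*If $\gamma_t$ is constant, the same bound holds for the lower limit.*

*(ii) Suppose $\sum_t\gamma_t^2<\infty$. There is a stable schedule for which $\mathrm{reg}_t\to0$ almost surely, for every admissible path and every initialization with $|a_i|\ne|u_i|$ for all $i$.*

For $\gamma_t=t^{-\alpha}$, tracking is thus possible exactly when $\alpha>1/2$. Part (i) rests on a limit on how quickly SGD can keep changing a sign. Call $[t,t']$ a *reversal* of coordinate $i$ if one of $\beta_{t,i},\beta_{t',i}$ is at least $1/4$ and the other is at most $-1/4$.

**Lemma 3.2.** *For any data process and any stable schedule, almost surely every sequence of non-overlapping reversals $[t_k,t_k']$ of a coordinate satisfies*

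$$\sum_k\frac1{t_k'-t_k}<\infty.$$

### 3.1 Case study: Learning rate spikes

Stability cannot be dropped from Theorem 3.1. By (3), a relative step with $|s|>\sqrt2$ increases $|pq|$, and a schedule can exploit this.

**Proposition 3.3.** *Let $d=1$ and $\gamma_t\equiv\gamma$, and initialize with $|a|\ne|u|$. For a sufficiently large $M=M(\sigma,B)$, set*

$$\eta_t=\begin{cases}M&\text{if }|a_t^2-u_t^2|<1\text{ and }|\beta_t|\le1,\\ \gamma^{2/3}/(a_t^2+u_t^2)&\text{otherwise.}\end{cases}$$

*For all sufficiently small $\gamma$ and every admissible path,*

$$\mathbb E\,\mathrm{Reg}(T)=O(\gamma^{2/3}T+\gamma^{-2/3}).$$

*The expected number of spikes, meaning steps of the first kind, is $O(1+\gamma^{4/3}T)$.*

## 4 Two-layer ReLU networks

Write $\tilde x=(x,1)$, and train all parameters of

$$f_\theta(x)=c+\sum_{j=1}^m a_j\langle w_j,\tilde x\rangle_+ .$$

**Theorem 4.1.** *For all $d,m\ge1$ and every initialization there is a constant $C$ with the following property. For every $\gamma\in(0,1/2]$ and every stable schedule, there is a deterministic sequence $(P_t)$ with $\|x\|\le1$, $|y|\le1$ and $\Delta_t\le\gamma$, such that*

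$$\mathrm{Reg}(T)\ge\frac{T-C\gamma^{-3}\log(1/\gamma)}{128}\qquad\text{for all }T.$$

The stream is simple. The label is a cosine with period $\lceil4\pi/\gamma\rceil$. The input advances along a fixed curve, and nature decides only when it advances. If the input reaches the end of the curve, the network is dead on the ball of radius $1/2$, and nature drifts to a linear task on that ball. The learner can delay this only by failing to follow the cosine.

The slope $1/128$ does not depend on $\gamma$, so slower drift only postpones the failure. The result holds even though the output bias alone could follow the cosine.

## 5 Deep ReLU networks

Consider a network with $L\ge1$ hidden layers of arbitrary widths $m_1,\dots,m_L$:

$$h^0=x,\qquad z^l=W^lh^{l-1}+b^l,\qquad h^l=(z^l)_+,\qquad f_\theta(x)=\langle a,h^L\rangle+c.$$

All parameters are trained. Write the first-layer preactivations as $z_j=\langle v_j,x\rangle+b_j$. Let $R=3+\max_j|b_j|/\|v_j\|$, evaluated at the initialization.

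**Theorem 5.1.** *Let $d\ge2$. For Lebesgue-almost every initialization there is $V<\infty$ with the following property. For every schedule and every $\gamma\in(0,1]$, there is a deterministic sequence $(P_t)$ with $\|x\|\le R$ and $|y|\le V$ such that:*

*(i) The shift satisfies $\Delta_t\le\gamma$ for all $t$, and $\sum_{t\ge1}\Delta_t\le V$.*

*(ii) SGD on an affine model, started at zero with learning rate $1/(R^2+1)$, has expected regret at most $V$ at every horizon.*

*(iii) For the network, one of the following holds.*

- *(a) After finitely many steps it is dead on all future inputs, and $\mathrm{reg}_t\ge1/2$ for all large $t$.*
- *(b) The learning rates are summable, and $\mathrm{reg}_t=\gamma^2/32$ for all large $t$.*

*In particular, taking $\gamma=1$, every schedule has $\liminf_T\mathrm{Reg}(T)/T\ge1/32$ on some stream of total shift at most $V$.*

For constant, cyclic and inverse-square-root schedules, and for any schedule with a positive floor, alternative (a) holds however small $\gamma$ is.

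For an arbitrary generic initialization, the set on which the proof kills the network may be just two points at distance at least $1/L$. For a moderately wide random network it is the whole unit ball.

**Proposition 5.2.** *Let all widths equal $m$. Suppose the initialization has a density, and the parameter vectors of the units (incoming weights and bias) are independent and symmetric about zero. With probability at least $1-(L-1)(m+1)^{L+1}2^{-m}$, alternative (a) can be strengthened so that no first-layer unit is active anywhere on the unit ball.*

Nature may then finish with any task on the unit ball, and the network will remain a constant function there.

**Remark 5.3.** Theorem 5.1 also covers rules that inspect the current example, provided $\eta_t$ is continuous in its label. The proof uses advance knowledge of $\eta_t$ only to find a smaller residual $r$ for which $\eta_t r$ takes a prescribed value. The intermediate value theorem provides one.

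**Remark 5.4.** Theorems 4.1 and 5.1 are worst-case statements. Their streams show one input at a time and are chosen with knowledge of the learner. The constant $V$ comes from compactness and is not explicit. By contrast, the stream in Theorem 3.1 is Gaussian and is the same for all learners.

## Conclusion

Under distribution shift, learning rate schedules cannot give ReLU networks the regret guarantees that they give convex models. The failure occurs at every depth and width, with finite total shift. Gradient-norm regret cannot detect it, since a dead layer receives no gradient. Fahrbach et al. (2023) also ask how far a model should hedge against future distributions. Our results show that a worst-case guarantee needs some form of hedging other than the learning rate.

Three questions remain. The first is how $V$ grows with width and depth. The second is whether Theorem 5.1 holds when the input distribution is fixed and only the labels drift. The third is whether it extends to momentum and coordinate-wise learning rates.

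## A Proofs for factorized linear regression

In A.1 and A.2, the positive constants $c$ and $C$ may depend on the sample path, but not on time.

### A.1 Proof of Lemma 3.2

Fix a coordinate and drop its index. Put

$$v_t=\mathbb E[s_t^2\mid\mathcal F_t],\qquad A_t=\sum_{\tau<t}v_\tau,\qquad Z_t=1+\sum_{\tau<t}s_\tau^2 .$$

Stability and Jensen's inequality give $v_t\le1$. Since $|1-z|\le1-z+z^2/2$ for $z\ge0$, stability also gives

$$\mathbb E\big[|1-s_t^2|\,\big|\,\mathcal F_t\big]\le1-v_t/2\le e^{-v_t/2}.$$

By (3), $|p_tq_t|e^{A_t/2}$ is a nonnegative supermartingale, so it is almost surely bounded.

Next, $Z_t-A_t$ is a martingale with predictable quadratic variation at most $A_t$. A square-integrable martingale converges where its predictable quadratic variation is finite, and is of smaller order than that variation elsewhere (Williams, 1991, §§12.13–12.14). Thus, almost surely, for all $t$,

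$$|p_tq_t|\le Ce^{-A_t/2},\qquad Z_t\le C(1+A_t).\tag{5}$$

Consider a reversal $[t,t']$ of length $n=t'-t$. By symmetry, assume $\beta_t\le-1/4$ and $\beta_{t'}\ge1/4$. Then $p_t\neq0$. We bound $\lambda=\sum_{t\le\tau<t'}|s_\tau|$ from below in two ways.

First, $|q_t|\ge1/2$, so $|p_t|\le Ce^{-A_t/2}$. Also $1/2\le|p_{t'}|\le e^\lambda|p_t|$. Hence $\lambda\ge A_t/2-C$.

Second, $|q_t/p_t|-|p_t/q_t|=|\beta_t|/|p_tq_t|\ge c$, so $\log|p_t/q_t|\le-c$. At time $t'$ we have $|p|>|q|$. If $\lambda\le1/2$, then $\log|p/q|$ changes by at most $3\lambda$. Hence $\lambda\ge c$ in all cases.

Together these bounds give $\lambda\ge c(1+A_t)$. By Cauchy–Schwarz and (5),

$$c(1+A_t)^2\le\lambda^2\le n(Z_{t'}-Z_t)\le Cn(1+A_t+n).$$

It follows that $1+A_t\le Cn$. By (5) again, $Z_t\le Cn$ and $Z_{t'}\ge Z_t+cZ_t^2/n$. Therefore

$$\frac1{Z_t}-\frac1{Z_{t'}}\ge\frac{c}{n+cZ_t}\ge\frac{c'}{n}.$$

Over non-overlapping reversals, the left-hand sides sum to at most $1$. ∎

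### A.2 Proof of Theorem 3.1

**Part (i).** Let $\phi_t=\gamma_1+\dots+\gamma_{t-1}$, which tends to infinity. Period $k$ consists of the steps with $\phi_t\in[2\pi k,2\pi(k+1))$. Let $G_k$ be the value of $\gamma_t$ at its first step.

Within period $k$ we have $G_{k+1}\le\gamma_t\le G_k$ and $\sum\gamma_t\le2\pi+1\le8$. The period therefore has at most $8/G_{k+1}$ steps, and it contributes at most $8G_k$ to $\sum_t\gamma_t^2$. In particular, $\sum_kG_k=\infty$. By Lemma 3.2, the sum of $G_{k+1}$ over the periods that contain a reversal of the first coordinate is finite.

In any other period, either $\beta_{t,1}<1/4$ throughout or $\beta_{t,1}>-1/4$ throughout. So $\mathrm{reg}_t\ge1/32$ on the whole arc $\{\sin\phi_t\ge1/2\}$ or on the whole arc $\{\sin\phi_t\le-1/2\}$. The sum of $\gamma_t$ over either arc is at least $2\pi/3-1>1$. Such a period thus contributes at least $G_{k+1}/32$ to $\sum_t\gamma_t^2\,\mathrm{reg}_t$. Consequently,

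$$\sum_{t\le T}\gamma_t^2\,\mathrm{reg}_t\ge\frac1{256}\sum_{t\le T}\gamma_t^2-C.\tag{6}$$

For constant $\gamma_t$ this is the claim. In general, suppose $\mathrm{Reg}(T)\le\epsilon T+C$ for all $T$. The weights $\gamma_t^2$ are nonincreasing, so summation by parts bounds the left side of (6) by $\epsilon\sum_{t\le T}\gamma_t^2+C$. Hence $\epsilon\ge1/256$.

**Part (ii).** Let $\zeta_t$ be a small constant multiple of $1/t+\gamma_t(\sum_{\tau\ge t}\gamma_\tau^2)^{-1/4}$. Then

$$\sum_t\zeta_t=\infty,\qquad\sum_t\zeta_t^2<\infty,\qquad\gamma_t/\zeta_t\to0 .$$

Set $\eta_t=\zeta_t/(1+\|\beta_t\|)$. For a small enough multiple, (4) holds. In each coordinate, $\mathbb E[s_t^2\mid\mathcal F_t]\le(3+\sigma^2)\zeta_t^2$.

Fix a coordinate. Almost surely $\sum_t s_t^2<\infty$ and no $s_t$ equals $\pm1$, so $|p_tq_t|$ converges to some $\kappa>0$. Let $\psi_t=\log|p_t/q_t|$. Then $\beta_t=2|p_tq_t|\sinh\psi_t$, and $\psi_{t+1}-\psi_t=2s_t+O(s_t^2)$ for large $t$.

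The terms $s_t+\eta_t(\beta_t-\beta_t^*)$ are martingale differences with summable variances. Therefore

$$\psi_{t+1}=\psi_t-2\eta_t(\beta_t-\beta_t^*)+e_t,$$

where $\sum_te_t$ converges. The sequence $\hat\psi_t=\psi_t+\sum_{\tau\ge t}e_\tau$ satisfies this recursion without $e_t$, and $\hat\psi_t-\psi_t\to0$.

The increments of $\hat\psi_t$ have size at most $2\zeta_t$, and they point toward zero when $|\hat\psi_t|$ is large. So $\hat\psi_t$ is bounded. This holds in every coordinate, so $\|\beta_t\|$ is bounded and $\eta_t\ge c\zeta_t$.

Put $\delta_t=\hat\psi_t-\operatorname{arsinh}(\beta_t^*/2\kappa)$ and fix $\epsilon>0$. For large $t$, if $|\delta_t|\ge\epsilon$, then $\beta_t-\beta_t^*$ has the sign of $\delta_t$ and size at least $c\epsilon$. In that case $|\delta_t|$ decreases by at least $c\epsilon\zeta_t-C\gamma_t\ge c\epsilon\zeta_t/2$. The increments of $\delta_t$ tend to zero and $\sum_t\zeta_t=\infty$, so $\limsup|\delta_t|\le\epsilon$. Thus $\delta_t\to0$, and so $\beta_t-\beta_t^*\to0$. ∎

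### A.3 Proof of Proposition 3.3

Here constants are deterministic and independent of $\gamma$ and $T$. Put

$$\zeta=\gamma^{2/3},\qquad k=a^2+u^2,\qquad I=|a^2-u^2|,\qquad e=\beta-\beta^* .$$

A step maps $\beta$ to $\beta+sk+s^2\beta$, and $I$ to $|1-s^2|I$. Expectations over a single step are conditional on the past.

**Tracking error.** On an ordinary step, $k\ge\max(1,2|\beta|)$ and $s=-\zeta g/k$. Since $\mathbb Eg=e$ and $\mathbb Eg^4\le C(1+e^4)$, we have

$$\mathbb Es^4\le C\zeta^4,\qquad \mathbb E(s^2\beta)^2\le C\zeta^4(1+e^2),\qquad\mathbb E(e-\zeta g)^2\le(1-\zeta)^2e^2+C\zeta^2(1+e^2).$$

Apply $(x+y)^2\le(1+\zeta/2)x^2+(1+2/\zeta)y^2$ with $x=e-\zeta g$, and with $y$ equal to $s^2\beta$ minus the move of the target. Note that $\gamma^2/\zeta=\zeta^2$. On a spike, $|e|\le2$ and $k\le\sqrt5$. So, for small $\zeta$, every step satisfies

$$\mathbb Ee_{t+1}^2\le(1-\zeta)e_t^2+C\zeta^2+C_M\mathbf 1\{\text{step }t\text{ is a spike}\}.\tag{7}$$

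**Number of spikes.** Let $U=\log(1+1/I)\ge0$ and $X=\log_+(1/|1-s^2|)$. With $\omega=1/(1+I)$, a step changes $U$ by

$$\log\big(1-\omega+\omega/|1-s^2|\big)\le X .$$

The gradient $g$ is a nonzero quadratic form in a standard Gaussian vector in $\mathbb R^{2B}$. In polar coordinates, $\log|s|$ is thus the sum of the logarithm of a $\chi^2_{2B}$ variable and an independent variable. Its density is therefore bounded by a constant depending only on $B$. Since $\int\log_+^2(1/|1-e^{2z}|)\,dz<\infty$, we get $\mathbb EX^2\le C$, with $C$ independent of $M$.

On an ordinary step, $\mathbb EX\le2\mathbb Es^2+C\,\mathbb P(|s|>1/2)^{1/2}\le C\zeta^2$. On a spike, $\omega\ge1/2$, so the expected change in $U$ is at most

$$\log(2/3)\,\mathbb P(|s|\ge2)+C\,\mathbb P(|s|<2)^{1/2}.$$

Given the inputs, $g$ is Gaussian with variance $\sigma^2\sum_ix_i^2/B^2$. Hence $\mathbb P(|g|<2/M)\to0$ as $M\to\infty$, uniformly in $e$. For large $M$ the display is at most $-1/4$.

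The expected number of spikes up to time $T$ is thus at most $4U_1+C\zeta^2T$. Summing (7) gives $\zeta\sum_{t\le T}\mathbb Ee_t^2\le C(1+\zeta^2T)$. ∎

## B Proof of Theorem 4.1 for two-layer networks

Constants depend only on $d$, $m$ and the initialization. A unit with $w_j=0$ is never active, so we discard such units. Write $\hat x=\tilde x/\|\tilde x\|$.

### B.1 The stream

Fix a polygonal curve in the unit ball with three properties:

- It starts at a point $x_1$ for which $\tilde x_1$ is parallel to no initial $w_j$.
- The convex hull of its vertices contains the ball of radius $3/4$.
- It ends at the origin.

Subdivide the curve into sites $x_1,\dots,x_N$, including all vertices, with consecutive distances at most $\gamma/2$ and $N\le C/\gamma$. All inner products $\langle\hat x_i,\hat x_k\rangle$ lie in $[0,1]$, and $\|\hat x_i-\hat x_{i-1}\|\le\gamma/2$.

Let $n=\lceil4\pi/\gamma\rceil$. Let $\epsilon$ be a small constant multiple of $\gamma$, small enough that $N\epsilon\le1$. During phase $i$, the distribution $P_t$ is the point mass at $(x_i,\cos(2\pi t/n))$. Put

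$$u_j=\langle w_j,\hat x_i\rangle,\qquad f_t=f_{\theta_t}(x_i),\qquad E_t=\sum_{j:\,u_j>0}(a_j^2+u_j^2).$$

The phase ends at the first time, after at least one step, at which $|f_t|\le2$ and $E_t\le\epsilon^2$. By construction, $\Delta_t\le\gamma$.

Let $\rho=\|\tilde x_i\|\in[1,\sqrt2]$ and $s_t=\rho\eta_t(y_t-f_t)$. Within the phase:

- active units follow (2) with relative step $s_t$;
- inactive units do not move, so they stay inactive;
- each $w_j$ moves only along $\hat x_i$;
- the output bias changes by $s_t/\rho$.

While some unit is active, stability gives $|s_t|\le1$.

### B.2 The effect of completed phases

**Lemma B.1.** *The weights at the start of each phase are bounded by a constant. If phase $N$ ends, the network is dead on the ball of radius $1/2$.*

*Proof.* Let $A\ge1$ bound the initial $|a_j|$. Fix a unit and write $w=(v,b)$.

Suppose a step takes the unit from $(a,u)$ with $u>0$ to $(a',u')$ with $u'\le0$. Then $sa<0$ and $|sa|\ge u$. So $|u'|=|sa|-u$ and $|a'|=|a|-|s|u$, which gives

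$$|u'|\le|a'|,\qquad a'^2\le a^2-u^2.$$

By (3), earlier steps of the phase multiplied $a^2-u^2$ by factors in $[0,1]$. Hence $|a'|$ is at most the value of $|a|$ at the start of the phase. A unit that stays active ends the phase with $|a|,u\le\epsilon$. By induction, $|a|\le A$ at the end of every phase.

Let $\Lambda$ be the total decrease of $u$ over the completed phases in which the unit switches off. Such a phase, with decrease $\lambda\ge|u'|$, lowers $b$ by at least $\lambda/\sqrt2$. It raises $\|w\|^2$ by at most $u'^2\le A\lambda$. Any other phase raises $b$ by at most $\epsilon$ and $\|w\|^2$ by at most $\epsilon^2$. Thus

$$\Lambda/\sqrt2-C\le-b\le\|w\|\le\sqrt{C+A\Lambda},$$

which bounds $\Lambda$ and $\|w\|$. The stopping rule bounds the output bias by $3$ at the end of each phase. This proves the first claim.

We next bound $\|w\|$ from below. Phase 1 preserves the nonzero component of $w$ orthogonal to $\hat x_1$. At the start of a later phase,

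$$u\le\epsilon+\gamma\|w\|/2\le\gamma\|w\|,$$

provided $\epsilon\le\gamma\|w\|/2$. Such a phase multiplies $\|w\|^2$ by at least $1-\gamma^2$. Since $(1-\gamma^2)^N$ is bounded below by a positive constant, induction gives $\|w\|\ge\nu$ at the end of every phase. Here $\nu>0$ is a constant, and we require $\epsilon\le\gamma\nu/2$.

Finally, $\langle w,\hat x_i\rangle\le\epsilon$ at the end of phase $i$. A later phase $k$ adds to $w$ a multiple of $\hat x_k$ with coefficient at most $\epsilon$. The inner products between sites lie in $[0,1]$, so after phase $N$ we have $\langle w,\tilde x_i\rangle\le\epsilon':=2N\epsilon$ for all $i$. By convexity, $b+\frac34\|v\|\le\epsilon'$.

If the unit were active somewhere on the ball of radius $1/2$, then $b+\frac12\|v\|>0$. This would force $\|v\|\le4\epsilon'$ and $|b|\le2\epsilon'$. For $\epsilon/\gamma$ small enough, that contradicts $\|w\|\ge\nu$. ∎

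### B.3 Counting the periods of low regret

Split time into periods of $n$ steps. Call a period *cheap* if its regret is less than $n/128$.

**Lemma B.2.** *Each phase, whether or not it ends, contains at most $Cn\log(1/\gamma)$ cheap periods.*

*Proof.* Measure time from the start of the phase. Put $S_t=\sum_{\tau<t}s_\tau$ and $D_t=\sum_{\tau<t}s_\tau^2$. Let $Q_t^+$ and $Q_t^-$ be the sums of $p_j^2$ and of $q_j^2$ over the active units. With $c_0$ the output bias at the start,

$$E_t=2(Q_t^++Q_t^-),\qquad f_t=c_0+S_t/\rho+\rho(Q_t^+-Q_t^-).$$

The active set only shrinks, and $1+s\le e^{s-s^2/4}$ on $[-1,1]$. So (3) gives

$$Q_t^\pm\le Q_0^\pm\exp(\pm2S_t-D_t/2).$$

Suppose $|f_t|\le2$. If $S_t\ge0$, then $Q_t^-\le Q_0^-$, so $S_t/\rho\le2+|c_0|+\rho Q_0^-$. The case $S_t\le0$ is symmetric. By Lemma B.1,

$$|f_t|\le2\quad\Longrightarrow\quad E_t\le Ce^{-D_t/2}.\tag{8}$$

Each period has at least $n/4$ steps with $y_t\ge1/2$ and at least $n/4$ steps with $y_t\le-1/2$. In a cheap period, each group contains a step with error less than $1/4$. So the period contains times $t<t'$ with

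$$|f_t|\le2,\qquad|f_{t'}|\le2,\qquad|f_{t'}-f_t|\ge1/2 .$$

The phase has not ended at $t'$, so $E_{t'}>\epsilon^2$. Hence some unit has been active throughout, and $|s_\tau|\le1$ for $\tau<t'$. Also, (8) gives $D_{t'}\le C\log(1/\gamma)$.

A step changes $a(u)_+$ by at most $\frac32|s|(a^2+u^2)$. This includes a step that switches the unit off, where $|au|\le|s|a^2$. Hence $|f_{\tau+1}-f_\tau|\le|s_\tau|(1+3E_\tau)$.

Let $\lambda=\sum_{t\le\tau<t'}|s_\tau|$. If $\lambda\le1$, then $E_\tau\le e^2E_t\le C$ on $[t,t']$, so $1/2\le C\lambda$. In every case $\lambda\ge1/C$. By Cauchy–Schwarz, $D_{t'}-D_t\ge1/(Cn)$. Combining this with the upper bound on $D_{t'}$ proves the lemma. ∎

If phase $N$ ends, nature takes $O(1/\gamma)$ steps to interpolate from the last point mass to the uniform distribution on $\{(e_1/2,1),(-e_1/2,-1)\}$, where $e_1$ is a coordinate vector. The network stays dead, while the optimal loss is zero. So $\mathrm{reg}_t\ge1/2$ from then on.

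In all cases, the number of cheap periods is at most

$$CNn\log(1/\gamma)+N+C\le C\gamma^{-2}\log(1/\gamma).$$

Every other period has regret at least $n/128$, and the theorem follows. ∎

## C Proofs for deep networks

### C.1 A path to a dead network

Assume that the initial $v_j$ are nonzero and pairwise non-parallel. This holds almost everywhere because $d\ge2$. Write

$$v_j=\rho_j\cos(\alpha_j)\,n_j,\qquad b_j=-\rho_j\sin\alpha_j,$$

with $\rho_j>0$, $\|n_j\|=1$ and $|\alpha_j|<\pi/2$. Unit $j$ is active where $\langle n_j,x\rangle>\tan\alpha_j$. Let $H_j$ be its boundary hyperplane. Let $x_j^*=\tan(\alpha_j)\,n_j$ be the point of $H_j$ nearest to the origin.

Let $F_j(\theta)$ be the vector field that increases $\alpha_j$ at unit speed and fixes everything else. It is smooth where $v_j\ne0$. It vanishes outside the block $(v_j,b_j)$, and in that block it equals

$$-\|v_j\|\,(x_j^*,1).\tag{9}$$

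Define a path $\Gamma$ from the initialization as follows. For $j=1,\dots,m_1$ in turn, follow $F_j$ until $\tan\alpha_j=2$, skipping any unit for which $\tan\alpha_j\ge2$ already. We call this part of the path *leg $j$*. At the end of $\Gamma$, all first-layer preactivations are negative on the unit ball. The parameters above the first layer, which we call the *head*, are constant along $\Gamma$.

A *pattern* $\pi$ assigns $0$ or $1$ to each hidden unit. Let $f^\pi_\theta(x)$ be the network in which each ReLU is replaced by multiplication by its entry of $\pi$. This function is polynomial in $\theta$ and affine in $x$.

Call $x\in H_j$ *regular* if no hidden unit other than $j$ has preactivation zero at $x$. Near a regular point, the two sides of $H_j$ have patterns $\pi^+$ and $\pi^-$ that differ only at unit $j$. For all $\theta$ and $x$ these satisfy

$$f_\theta^{\pi^+}(x)-f_\theta^{\pi^-}(x)=\delta(\theta)\,\big(\langle v_j,x\rangle+b_j\big).\tag{10}$$

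Here $\delta$ is the sum, over paths from unit $j$ to the output through units with entry $1$, of the products of the weights. Call a regular point *live* if each of the layers $2,\dots,L$ has an active unit there.

**Lemma C.1.** *For almost every initialization, the following holds at every point of every leg $j$. The regular points are dense in $H_j$, and $\delta\ne0$ at every live point.*

*Proof.* Fix the initial first layer. It determines the first layer along all of $\Gamma$. Let $\Pi_j$ be the orthogonal projection onto $n_j^\perp$. For $k\ne j$ we have $\Pi_jv_k\ne0$, so $z_k$ vanishes on a nowhere dense subset of $H_j$.

Now fix a pattern and a hidden unit above the first layer. On $H_j$, its preactivation under that pattern equals

$$c_0+\sum_{k\ne j}c_kz_k(x),$$

where $c_0$ and the $c_k$ are polynomials in the head. This expression does not involve $\alpha_j$. There are two cases.

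- If every $c_k$ is the zero polynomial, the expression is the constant $c_0$. This is a nonzero polynomial, because it contains the unit's own bias.
- Otherwise, its slope along $H_j$ is $\sum_{k\ne j}c_k\Pi_jv_k$. Each monomial of $c_k$ contains exactly one entry of $W^2$, and that entry lies in column $k$. Different terms therefore cannot cancel, and the slope is a nonzero polynomial in the head.

Likewise, $\delta$ is a nonzero polynomial for every pattern that has an entry $1$ in each of the layers $2,\dots,L$.

There are finitely many legs, units and patterns, so almost every head avoids the zero sets of all these polynomials. For such a head, each expression above vanishes on a nowhere dense subset of $H_j$, for every value of $\alpha_j$. Every true preactivation agrees at each point with its value under some pattern, so the regular points are dense. Fubini's theorem completes the proof. ∎

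Fix such an initialization. Call a time in leg $j$ *good* if $H_j$ contains a live point of norm less than $R$. For a compact set $K$ and a layer $l$, let $\mathcal D(K,l)$ be the set of weights for which all preactivations in layer $l$ are negative on $K$. This set is open, and its members are dead on $K$.

**Lemma C.2.** *There are a layer $l$, a compact set $K$ and an initial piece $\Gamma'$ of $\Gamma$ that ends in $\mathcal D(K,l)$. The set $K$ lies in the ball of radius $R$ and contains two points at distance at least $1/L$. Either $\Gamma'$ is a single point or all of its times are good.*

*Proof.* If every time is good, take $\Gamma'=\Gamma$, $l=1$ and $K$ the unit ball. This is always the case when $L=1$.

Otherwise, note that the good times are relatively open in each leg, since a live point can be translated along with $H_j$. So there is a first time that is not good. Suppose it lies in leg $j$.

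By Lemma C.1, we can choose $L$ regular points of $H_j$ at distance less than $1$ from $x_j^*$, with pairwise distances at least $1/L$. Their norms are less than $R$, so none is live. At each of them, one of the $L-1$ upper layers has only negative preactivations. Two of the points share such a layer $l$. Let $K$ consist of these two points.

The path is in the open set $\mathcal D(K,l)$ at this time. Stop it slightly earlier, or take $\Gamma'$ to be the initial point if there is no earlier time. ∎

### C.2 The path is spanned by gradients

**Lemma C.3.** *Let $\theta^\circ$ be the weights at a good time of leg $j$. There are inputs $x_1,\dots,x_{2d+2}$ of norm less than $R$, a closed ball $\mathcal B$ centered at $\theta^\circ$, and continuous functions $\mu_k$ on $\mathcal B$ such that*

$$F_j(\theta)=\sum_{k=1}^{2d+2}\mu_k(\theta)\,\nabla f_\theta(x_k)\qquad\text{for all }\theta\in\mathcal B .$$

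*Moreover, each $\theta\mapsto f_\theta(x_k)$ is a polynomial on $\mathcal B$.*

*Proof.* Near a live point, choose $d+1$ affinely independent inputs strictly on each side of $H_j$. Take $\mathcal B$ so small that, throughout $\mathcal B$, no preactivation at these inputs vanishes, $\delta\ne0$ and $v_j\ne0$. The inputs then keep their patterns $\pi^+$ and $\pi^-$.

Fix $\theta\in\mathcal B$. The maps $x\mapsto\nabla f_\theta^{\pi^\pm}(x)$ are affine on $\mathbb R^d$. Their values at $x_j^*$ are therefore affine combinations of the gradients $\nabla f_\theta(x_k)$ on the corresponding side. The coefficients are continuous in $\theta$.

Differentiate (10) in $\theta$ at fixed $x$, and then set $x=x_j^*$. The term containing $\nabla\delta$ vanishes, since $\langle v_j,x_j^*\rangle+b_j=0$. So

$$\nabla f_\theta^{\pi^+}(x_j^*)-\nabla f_\theta^{\pi^-}(x_j^*)$$

equals $\delta(\theta)(x_j^*,1)$ in the block $(v_j,b_j)$ and is zero elsewhere. Multiply by $-\|v_j\|/\delta(\theta)$ and compare with (9). ∎

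### C.3 Proof of Theorem 5.1

Until the final stage, $P_t$ is the point mass at $(x_t,\,f_{\theta_t}(x_t)+r_t)$, for a residual $r_t$ chosen by nature. Then (1) reads

$$\theta_{t+1}=\theta_t+\eta_tr_t\nabla f_{\theta_t}(x_t).$$

The history is deterministic, so nature knows $\eta_t$. Nature starts at $x=0$ with zero residual and uses two operations.

**Travel.** Nature moves the input along a segment with $r_t=0$. The weights do not change. The increments are small enough that $\Delta_t\le\gamma$.

**Push of size $\xi$ at $x$.** Nature holds the input at $x$ and uses residuals with the sign of $\xi$ until $\sum\eta_tr_t=\xi$. Let $\xi_t$ be the part of $|\xi|$ that remains, and let $\kappa>0$ be a parameter fixed below. If $\eta_t\gamma/4\le\min(\kappa,\xi_t)$, nature takes $|r_t|=\gamma/4$. Otherwise it reduces $|r_t|$ so that $\eta_t|r_t|=\min(\kappa,\xi_t)$. Each push is preceded and followed by a step at $x$ with zero residual.

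**Following the path.** Cover each leg of $\Gamma'$ by finitely many open balls, each concentric with a ball from Lemma C.3 and of half its radius. Suppose $\theta$ lies in one of these smaller balls for leg $j$. A *round of length $h$* performs the pushes of sizes $h\mu_k(\theta)$ at $x_k$, for $k=1,\dots,2d+2$, with travel in between.

Within a push all terms $\eta_tr_t$ have the same sign. So $\sum\eta_t|r_t|\le Ch$ over the round, however the schedule divides it into steps. For small $h$, the weights stay within $Ch$ of $\theta$ and inside the larger ball, where the gradients at the $x_k$ are Lipschitz. By Lemma C.3, a completed round ends at

$$\theta+hF_j(\theta)+O(h^2).$$

The constants do not depend on the schedule, $\gamma$ or $\kappa$.

Divide each leg of $\Gamma'$ into equal rounds of length $h\le h_0$. Let $e$ be the distance from the weights to the corresponding point of $\Gamma'$. While $e$ is small, the weights lie in one of the smaller balls, and a round replaces $e$ by at most $(1+Ch)e+Ch^2$. By induction, $e\le Ch_0$ throughout.

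Fix $h_0$ so small that this induction is valid and the last round ends in the open set $\mathcal D(K,l)$. The number of pushes and their total size are now bounded in terms of the initialization alone. All weights visited lie in a fixed compact set.

**Final stage.** Suppose all pushes are completed. Choose $x,x'\in K$ at distance at least $1/L$. Nature travels to $x$, moves the label there to $1$, and then transfers mass $1/2$ to $(x',-1)$. It does so by deterministic increments with $\Delta_t\le\gamma$. After that, $P_t$ is constant.

**Proof of (i).** On the compact set of weights above and on $\{\|x\|\le R\}$, the network is bounded and $\Lambda$-Lipschitz in each argument, for some constant $\Lambda\ge1$. In particular, the labels are bounded. Take $\kappa=\gamma/(2\Lambda)$. A step of a push then changes the label by at most $\Lambda\kappa+\gamma/4\le\gamma$.

A step with reduced residual either advances the push by $\kappa$ or completes it. So a push has at most $1+|\xi|/\kappa$ such steps. Whether or not the push ends, the total variation of the residual during it is at most

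$$\frac\gamma2\Big(2+\frac{|\xi|}{\kappa}\Big)\le1+\Lambda|\xi| .$$

The total variation of the prediction during the push is at most $\Lambda|\xi|$. Each travel contributes shift at most $2R(1+\Lambda)$, and the final stage contributes a bounded amount. Hence $\sum_t\Delta_t$ is bounded independently of the schedule and of $\gamma$.

**Proof of (ii).** Each $P_t$ is fitted exactly by an affine function $\langle\beta_t^*,\tilde x\rangle$. Use a constant function while $P_t$ is a point mass. Afterwards, use a fixed interpolant of the final two examples, with slope at most $2L$. By (i), $\|\beta_1^*\|+\sum_t\|\beta_{t+1}^*-\beta_t^*\|\le C$.

Let $e_t$ be the affine learner's parameter minus $\beta_t^*$, and let $\Sigma_t$ be the batch average of $\tilde x\tilde x^{\mathsf T}$. For $\eta=1/(R^2+1)$ we have $0\preceq\eta\Sigma_t\preceq I$, so

$$e_{t+1}=(I-\eta\Sigma_t)e_t-(\beta_{t+1}^*-\beta_t^*),\qquad\|(I-\eta\Sigma_t)e_t\|^2\le\|e_t\|^2-\eta\,e_t^{\mathsf T}\Sigma_te_t .$$

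Thus $\|e_t\|\le C$ for all $t$, and telescoping gives $\sum_te_t^{\mathsf T}\Sigma_te_t\le C$. The expectation of this sum is twice the expected total regret. Take $V$ to be the largest of the constants obtained in (i) and (ii).

**Proof of (iii).** If all pushes are completed, the network is dead on $K$ and stays so. It makes the same prediction at $x$ and $x'$, so its loss on the final distribution is at least $1/2$. The architecture can interpolate two points, so the optimal loss is zero. This is alternative (a).

If some push never ends, then $|r_t|=\gamma/4$ at all but finitely many of its steps, while $\sum\eta_t|r_t|\le|\xi|$. So the learning rates are summable, and $\mathrm{reg}_t=r_t^2/2=\gamma^2/32$ for all large $t$. This is alternative (b). ∎

### C.4 Proof of Proposition 5.2

By the proof of Lemma C.2, it suffices that every time on $\Gamma$ is good. By Lemma C.1 and continuity, this holds if, throughout each leg $j$, every layer $l\ge2$ has a positive preactivation at $x_j^*$.

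During leg $j$, the point $x_j^*$ moves along a segment, unit $j$ outputs zero there, and the other first-layer units are fixed. Each layer splits a linear piece into at most $m+1$ pieces. So the input to layer $l$ at $x_j^*$ traces a polygonal path with at most $(m+1)^{l-1}$ pieces. This path is determined by the layers below $l$.

Condition on those layers and fix a piece. The $m$ preactivations in layer $l$ are affine along it. Almost surely none vanishes identically and no two vanish together. The vector of preactivations therefore meets at most $m+1$ closed orthants.

Negating the parameters of any unit preserves the distribution, so all $2^m$ orthants are equally likely to be met. The nonpositive orthant is thus met with probability at most $(m+1)2^{-m}$. A union bound over the pieces, the $L-1$ upper layers and the at most $m$ legs gives the claim. ∎
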